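\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\newcommand{\ba}{\mathbf a}\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}\newcommand{\bH}{\mathbf H}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}\newcommand{\bzero}{\mathbf 0}\newcommand{\bone}{\mathbf 1}
\newcommand{\bbeta}{\boldsymbol\beta}\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\beps}{\boldsymbol\varepsilon}\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\sc A Short Proof of the Strong Oracle Property\\ for Penalized Composite Quasi-Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
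\maketitle

\begin{abstract}
Bradic, Fan and Wang stated that the weighted $L_1$-penalized composite quasi-likelihood estimator equals the oracle estimator with probability tending to one exponentially fast. We derive this property from the tangent inequality for a convex loss, without optimality conditions and without any prior result on $M$-estimators. The printed statement is false, and we identify two missing hypotheses. The first, a lower bound on the signal, is used tacitly in the original proof. With it, Markov's inequality shows that the probability tends to one, over the whole original range of dimensions. The second, a bound on the leverages, restores the printed exponent. Counterexamples show that neither can be deleted. The same convexity lemma also treats composite $L_1$-$L_2$ and composite quantile losses.
\end{abstract}

\section{Introduction}

A variable selection method has the strong oracle property if, with high probability, it returns exactly the estimate that one would compute knowing which variables matter. Inference in a very large model then reduces to inference in a small one.

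Let the data follow the linear model $\mathbf Y=\bX\bbeta^*+\beps$, with a fixed $n\times p$ design and i.i.d.\ errors. Only the first $s$ coefficients are nonzero, where $1\le s<p$. We write $\bbeta^*=(\bbeta_1^*,\bzero)$ and $\bX=(\bS,\bQ)$ accordingly. The dimensions satisfy $\log p=O(n^\delta)$ and $s=O(n^{\alpha_0})$ with $\delta,\alpha_0\in(0,1)$. For a nonnegative combination $\rho=\sum_k w_k\rho_k$ of convex losses and nonrandom weights $d_j\ge0$, put
\[
L_n(\bbeta)=\sum_{i=1}^n\rho(Y_i-\bX_i^T\bbeta)+n\lambda_n\sum_{j=1}^p d_j|\beta_j| .
\]
The estimator $\hat\bbeta_\bw$ minimizes $L_n$. The biased oracle estimator $\hat\bbeta^o$ minimizes it among vectors of the form $(\bbeta_1,\bzero)$.

The main result of Bradic, Fan and Wang (2011), henceforth BFW, is Theorem 3.1 in the arXiv version. It asserts that both estimators exist and are unique with probability tending to one, and that for some $c>0$
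\begin{equation}\label{claim}
P(\hat\bbeta_\bw=\hat\bbeta^o)\ge1-(p-s)e^{-cu_n^2},
\qquad u_n=n^{(\alpha_0-2\alpha_1)_+/2+\alpha_2}.
\end{equation}
The exponents $\alpha_1$ and $\alpha_2$ describe the design; see Appendix A.

The oracle property originates with Fan and Li (2001), and its strong form appears in Kim, Choi and Oh (2008). The usual proof constructs the oracle estimator, bounds its error, and checks the Karush--Kuhn--Tucker (KKT) conditions at that random point. This is the primal--dual witness method of Wainwright (2009), developed for general smooth losses by Li et al.\ (2014). BFW follow this plan, referring to Fan and Lv (2011) for the optimality conditions and to a lemma of Portnoy (1984) for the error bound. Related results for robust losses, under other hypotheses, are due to Fan, Fan and Barut (2014), Fan, Xue and Zou (2014), Loh (2017), and Pan, Sun and Zhou (2021).

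We compare values of $L_n$ on one nonrandom cylinder, and never evaluate anything at an estimator. A four-line convexity lemma replaces both the KKT lemma and the error bound. Comparing $(\bbeta_1,\bbeta_2)$ with $(\bbeta_1,\bzero)$ and testing the objective on a sphere are ideas used by Fan and Li (2001) for local optima in fixed dimension. Fan, Fan and Barut (2014) also bound the score uniformly over a ball.

The statement of BFW cannot be proved verbatim, because it is false. Their argument applies an assumption about a ball around $\bbeta_1^*$ without ensuring that the oracle estimator lies in that ball. It also draws an exponential bound from an $O_P$ estimate. We therefore put
\[
b_n=\min_{j\le s}|\beta_j^*|,\qquad h_n=\max_i\|\bS_i\|^2/n,
\]
where $\bS_i^T$ is the $i$th row of $\bS$, and introduce the hypotheses
\begin{align}
b_n&\gg\sqrt{s/n},\label{signal}\\
h_nu_n^2&=O(1).\label{lev}
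\end{align}
Hypothesis \eqref{lev} imposes on the row norms of $\bS$ the bound that BFW impose on its entries. It is needed only for the rate.

Section 2 gives the two inequalities behind the proof, and Section 3 states the results. Section 4 shows that neither \eqref{signal} nor \eqref{lev} can be deleted, and Section 5 discusses the scope. Conditions, lemmas and proofs are in Appendices A, B and C.

\section{Penalized composite quasi-likelihood on a cylinder}

Let $\psi$ be a subgradient of $\rho$, and let $d_*>0$ be a constant lower bound for $d_{s+1},\dots,d_p$. Write $D_n=\max_{j\le s}d_j$. For $\bv\in\mathbb R^s$ and $\bz\in\mathbb R^{p-s}$ define
\begin{gather*}
\ell(\bv,\bz)=L_n(\bbeta_1^*+\bv,\bz)-L_n(\bbeta^*),\qquad
\bpsi(\bv)=\bigl(\psi(\eps_i-\bS_i^T\bv)\bigr)_{i\le n},\\
G(\bv)=\sum_{i=1}^n\bigl\{\rho(\eps_i-\bS_i^T\bv)-\rho(\eps_i)+\psi(\eps_i)\bS_i^T\bv\bigr\}.
\end{gather*}
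The function $G$ is convex and nonnegative. The tangent inequality $\rho(t-x)\ge\rho(t)-x\psi(t)$ gives
\begin{equation}\label{across}
\ell(\bv,\bz)\ge\ell(\bv,\bzero)+\bigl\{n\lambda_nd_*-\|\bQ^T\bpsi(\bv)\|_\infty\bigr\}\|\bz\|_1,
\end{equation}
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{along}
\ell(\bv,\bzero)\ge G(\bv)-\bigl\{\|\bS^T\bpsi(\bzero)\|+n\lambda_nD_n\sqrt s\bigr\}\|\bv\| .
\end{equation}
We use these on a cylinder $\{(\bv,\bz):\|\bv\|\le r\}$. The first shows that setting $\bz$ to zero lowers the objective there. The second shows that no minimizer lies outside.

\section{Sampling properties}

\subsection{The strong oracle property}

BFW list Conditions 1--4 in their statement, but their Condition 5 defines $\alpha_1$ and is used in their proof. We use the same five conditions. Let $E_n$ be the event that $\hat\bbeta_\bw$ and $\hat\bbeta^o$ exist, are unique, and are equal.

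\begin{theorem}\label{main}
Assume Conditions \ref{c1}--\ref{c5} and \eqref{signal}, and fix any $c>0$.
\begin{itemize}
\item[(a)] There is a sequence $\eta_n\to0$ such that, for all large $n$,
\[
P(E_n)\ge1-(p-s)e^{-cu_n^2}-\eta_n .
\]
\item[(b)] If the derivative $\partial\psi$ is bounded, one can take $\eta_n=\exp\{-c_0\min(h_n^{-1},nb_n^2)\}$ for a constant $c_0>0$. In particular, if \eqref{lev} holds and $u_n^2=O(nb_n^2)$, then \eqref{claim} holds for some positive constant and all large $n$.
\end{itemize}
\end{theorem}

Part (a) gives $P(E_n)\to1$ whenever $\delta<(\alpha_0-2\alpha_1)_++2\alpha_2$, which is the dimensionality restriction of BFW. The requirement $u_n^2=O(nb_n^2)$ follows from the customary assumption $b_n\ge\lambda_n$, and Remark 3 removes it.

\medskip\noindent{\bf Remark 1:} If the first bound in Condition \ref{c5} holds for every response vector, then boundedness of $\partial\psi$ is no restriction. Indeed, suppose that some observation has $\bS_i\ne\bzero$ and $\bQ_i\ne\bzero$. Varying $Y_i$ alone then shows that $\partial\psi$ is bounded. If there is no such observation, $\bQ^T\bpsi(\bv)$ does not depend on $\bv$. In that case \eqref{across} and Lemma \ref{scalar} show directly that the two problems have the same minimizers, with the probability in \eqref{claim}.

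\medskip\noindent{\bf Remark 2:} The number $b_n$ enters only as the radius of the ball in Condition \ref{c5}. Any radius for which that condition holds may replace it. For least squares every radius works, so no assumption on the signal is needed.

\subsection{Losses with kinks}

Condition \ref{c5} treats $\partial\psi$ as a function, and BFW use it through the mean value theorem. That step is unavailable when $\psi$ jumps. The next result needs neither Condition \ref{c5} nor \eqref{signal}. It is not used in the proof of Theorem \ref{main}.

\begin{theorem}\label{kink}
Assume Conditions \ref{c1}--\ref{c4}, \eqref{lev} and $s=o(u_n^2)$. Suppose that $|\psi(x)-\psi(y)|\le\Gamma(1+|x-y|)$ for a constant $\Gamma$. Then, for some $c>0$ and all large $n$, the full and oracle problems have the same nonempty set of minimizers with probability at least $1-(p-s)e^{-cu_n^2}$.
\end{theorem}

This covers the composite $L_1$-$L_2$ and composite quantile losses, centered at the population quantiles. The assumption $s=o(u_n^2)$ holds, for example, when $\alpha_1=0<\alpha_2$. The conclusion concerns sets because even a sample median need not be unique.

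\medskip\noindent{\bf Remark 3:} Let $\partial\psi$ be bounded, and assume Conditions \ref{c1}--\ref{c5}, \eqref{signal} and \eqref{lev}. Theorem \ref{main}(b) applies along those $n$ with $nb_n^2\ge u_n^2$. Along the others \eqref{signal} gives $s=o(u_n^2)$, so Theorem \ref{kink} applies. Thus \eqref{signal} and \eqref{lev} suffice for \eqref{claim}, read as equality of the sets of minimizers. Uniqueness with probability tending to one comes from Theorem \ref{main}(a).

\section{Examples}

In both examples $p=s+1$, $d_1=\dots=d_s=0$ and $d_p=1$. If $(\bbeta_1^*+\bv,0)$ minimizes $L_n$, then one-sided derivatives in each coordinate give
\begin{equation}\label{nec}
\bS^T\bpsi(\bv)=\bzero,\qquad|\bQ^T\bpsi(\bv)|\le n\lambda_n .
\end{equation}
In both, $h_n$ decays like a power of $n$, so the limit in Condition \ref{c4} holds for large $\xi$. The clauses of BFW omitted from Appendix A also hold, since $\psi$ is Lipschitz and $D_n=0$.

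\subsection{Large leverages: the exponent fails for least squares}

Take $\rho(t)=t^2/2$, errors with density $e^{-|t|}/2$, and $\bbeta_1^*=\bone$. Let $\alpha_1=0$, $\alpha_0+2\alpha_2<1$ and $\lambda_n=n^{-1/2}u_n\log n$. Let $s$ be the largest power of two not exceeding $n^{\alpha_0}$, and let $m=\lfloor n/(2s)\rfloor$.

Form $\bS$ from three groups of rows: $m$ copies of an $s\times s$ Hadamard matrix with first row $\bone^T$, then $ms$ rows equal to $s^{-1/2}\bone^T$, then zero rows. Let $\bQ$ be the indicator of the second group. All entries lie in $[-1,1]$, and
\[
\bS^T\bS=ms\,\mathbf I+m\bone\bone^T,\qquad \bS^T\bQ=m\sqrt s\,\bone .
\]
The eigenvalues of $\bS^T\bS$ are $ms$ and $2ms$, and $\|\bS^T\bQ\|=ms\le n$. Hence Conditions \ref{c1}--\ref{c5} and \eqref{signal} hold.

The residual from regressing $\bQ$ on $\bS$ is $\ba=\bQ-\bS\bone/(2\sqrt s)$, with first entry $a_1=-\sqrt s/2$. By \eqref{nec}, equality of the estimators requires $|\ba^T\beps|\le n\lambda_n$. Since $\ba^T\beps$ is $a_1\eps_1$ plus an independent symmetric variable,
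\[
P(\hat\bbeta_\bw\ne\hat\bbeta^o)\ge\tfrac12e^{-2n\lambda_n/\sqrt s}\ge\tfrac12\exp(-3n^{1/2+\alpha_2}\log n).
\]
According to \eqref{claim}, this probability is at most $\exp(-cn^{\alpha_0+2\alpha_2})$. That is false for every $c>0$ when $\alpha_0+\alpha_2>1/2$. When $\alpha_0+\alpha_2\le1/2$, every design with bounded entries satisfies \eqref{lev}. So for bounded designs and $\alpha_1=0$, hypothesis \eqref{lev} gives the exact threshold.

\subsection{Weak signals: the probability can tend to zero}

Let $\eps_i=\pm1$ with equal probabilities. Choose a smooth nondecreasing Lipschitz function $\psi$ with $|\psi|\le2$, with $\psi=-1$ on $[-3/2,-1/2]$, and with $\psi(t)=t$ on $[1/2,3/2]$. Then $E\psi(\eps_1+t)=t/2$ near zero.

Let $n=3m^{11}+m$ with $m\to\infty$. Divide the rows into $m^{10}$ blocks of size $2m$, a set $J$ of size $m^{11}$, and a set $I$ of size $m$. Each block has its own column of $\bS$, equal to $m^5$ on half of the block, $-m^5$ on the other half, and zero elsewhere. One further column of $\bS$, the last, equals $m^{-3}$ on all blocks, $m^{-5}$ on $J$, and $m^5$ on $I$. Let $\bQ$ be the indicator of $J$, and take
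\[
(\alpha_0,\alpha_1,\alpha_2)=(\tfrac{10}{11},\tfrac5{11},\tfrac1{22}),\qquad\lambda_n=m^{-4},\qquad b_n=m^{-5}/4 .
\]

The columns of $\bS$ are orthogonal, with squared norms of order $n$. Also $u_n^2\asymp h_n^{-1}\asymp m$. Thus Conditions \ref{c1}--\ref{c4} and \eqref{lev} hold. In Condition \ref{c5}, only the last entry of $\bQ^T\bH(\bv)\bS$ can be nonzero, and it is $O(m^6)=O(n^{1-\alpha_1})$. With probability tending to one, $|\sum_J\eps_i|\le m^6$, and the proportion of positive errors lies in $[0.45,0.55]$ in $I$ and in every half-block. We work on this event. For $\|\bv\|\le b_n$ we have $\partial\psi(\eps_i-\bS_i^T\bv)=1\{\eps_i=1\}$, so $\lambda_{\min}(\bS^T\bH(\bv)\bS)\ge0.45\,m^{11}$. Hence Condition \ref{c5} holds too.

Suppose that $\bv$ satisfies \eqref{nec}. The function $y\mapsto\sum_J\psi(\eps_i-y)$ is nonincreasing. On $[-1/2,1/2]$ it is affine, with slope of order $-m^{11}$ and intercept $O(m^6)$. Since $n\lambda_n=O(m^7)$, we get $m^{-5}v_s=O(m^{-4})$. Therefore $x=m^{-3}v_s$ is $O(m^{-2})$.

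Let $A$ and $B$ count the positive errors in the two halves of block $j$, and put $\theta=m^5v_j$. When $|x|+|\theta|\le1/2$, the $j$th equation in \eqref{nec} reads $A(2-x-\theta)=B(2-x+\theta)$. Its root $\theta=(2-x)(A-B)/(A+B)$ lies inside that range, so by monotonicity there is no other. The entries of $\bpsi(\bv)$ in the block therefore sum to
\[
(2-x)\frac{4AB}{A+B}-2m\le\Bigl\{2(A+B-m)-\frac{(A-B)^2}{m}\Bigr\}+2m|x| .
\]
Unconditionally, the terms in braces are independent across blocks, with mean $-1/2$ and variance $O(m)$. So with probability tending to one the total over all blocks is at most $-m^{10}/4$. The last coordinate of $\bS^T\bpsi(\bv)$ is then at most $-m^7/4+O(m^2)+2m^6<0$, contradicting \eqref{nec}. Thus $P(\hat\bbeta_\bw=\hat\bbeta^o)\to0$, although the right side of \eqref{claim} tends to one.

\section{Discussion}

Theorem \ref{main}(a) is the conclusion that an $O_P$ bound on the oracle estimator can support. Its proof uses only convexity and Markov's inequality. Portnoy's lemma is unnecessary, because Condition \ref{c5} already supplies curvature on the ball we use. The exponential rate in part (b) takes two further tail estimates, and the only outside result they need, beyond the size of a net, is a general inequality for product measures.

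For losses with kinks, our result is limited to $s=o(u_n^2)$. Treating larger $s$ would require a substitute for Condition \ref{c5} that is meaningful when $\psi$ jumps, and we make no claim there.

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A: Regularity Conditions}

These are the conditions of BFW, written for the combined loss $\rho$. We omit three clauses that we do not need: that the errors almost surely avoid the jumps of $\psi$, that $\psi(\eps_1+t)$ is mean-square continuous at $t=0$, and that $D_n=o(n^{\alpha_1-\alpha_0/2})$. The loss and the error law do not depend on $n$. We write $\bX_j^*$ for the $j$th column of $\bX$, and $\|\mathbf B\|_{2,\infty}=\max_{\|\ba\|=1}\|\mathbf B\ba\|_\infty$.

\begin{condition}\label{c1}
For some $a>0$, $E\psi(\eps_1+t)=at+o(|t|)$ as $t\to0$; in particular $E\psi(\eps_1)=0$. There are constants $R,M>0$ with $E|\psi(\eps_1)|^m\le m!\,RM^{m-2}$ for all integers $m\ge2$.
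\end{condition}

\begin{condition}\label{c2}
$\lambda_nD_n=O(n^{-(1+\alpha_0)/2})$, and $\min_{j>s}d_j\ge d_*>0$ for large $n$.
\end{condition}

\begin{condition}\label{c3}
$\lambda_n\gg u_n/\sqrt n$, with $u_n$ as in \eqref{claim} and $\alpha_2\in[0,1/2)$.
\end{condition}

\begin{condition}\label{c4}
The eigenvalues of $\bS^T\bS/n$ lie in a fixed interval $[C_1,C_2]\subset(0,\infty)$, and $\sum_i(\|\bS_i\|/\sqrt n)^{2+\xi}\to0$ for some $\xi>0$. Moreover, $\max_{i,j}|X_{ij}|=O(\sqrt n/u_n)$ and $\max_{j>s}\|\bX_j^*\|^2=O(n)$.
\end{condition}

\begin{condition}\label{c5}
The function $\psi$ is an indefinite integral of $\partial\psi\ge0$. Put $\bH(\bv)=\mathrm{diag}\{\partial\psi(\eps_i-\bS_i^T\bv)\}$. For a nonrandom sequence $0<\mu_n=O(n^{-\alpha_1})$, almost surely
\[
\sup_{\|\bv\|\le b_n}\|\bQ^T\bH(\bv)\bS\|_{2,\infty}\le n\mu_n .
\]
Also $\Lambda_n=\inf_{\|\bv\|\le b_n}\lambda_{\min}\{\bS^T\bH(\bv)\bS/n\}$ satisfies $\Lambda_n^{-1}=O_P(1)$.
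\end{condition}

We record three immediate consequences:
\begin{equation}\label{facts}
u_n\ge1,\qquad h_n\to0,\qquad n\lambda_nD_n\sqrt s=O(\sqrt n).
\end{equation}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Appendix B: Lemmas}

\begin{lemma}\label{cyl}
Suppose that for some $r>0$,
\begin{itemize}
\item[(i)] $\|\bQ^T\bpsi(\bv)\|_\infty<n\lambda_nd_*$ whenever $\|\bv\|\le r$;
\item[(ii)] $\ell(\bv,\bzero)>0$ whenever $\|\bv\|=r$.
\end{itemize}
Then the full and oracle problems have the same nonempty set of minimizers. It is a single point if $G$ is strictly convex on the ball $\|\bv\|\le r$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{cyl}:} By \eqref{across} and (i), $\ell(\bv,\bz)>\ell(\bv,\bzero)$ when $\|\bv\|\le r$ and $\bz\ne\bzero$. By (ii), $\ell$ is then positive on the boundary of the cylinder. Being convex and zero at the origin, it is positive outside the cylinder too. Both problems thus reduce to minimizing the continuous function $\ell(\cdot,\bzero)$ over a compact ball. This function is $G$ plus a convex function, which gives the last claim. \done

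\begin{lemma}\label{scalar}
Under Conditions \ref{c1}--\ref{c4}, for every $c>0$ and all large $n$,
\[
P\{\|\bQ^T\bpsi(\bzero)\|_\infty\ge n\lambda_nd_*/2\}\le(p-s)e^{-cu_n^2}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{scalar}:} This is Bernstein's argument. Expanding the exponential and using Condition \ref{c1},
\begin{equation}\label{mgf}
Ee^{x\psi(\eps_1)}\le1+2Rx^2\le e^{2Rx^2}\qquad\text{for }|x|\le1/(2M).
\end{equation}
Take $x=\gamma u_n/\sqrt n$, with the constant $\gamma>0$ so small that $|xX_{ij}|\le1/(2M)$ for all $i,j$. By Markov's inequality, each of the $p-s$ coordinates has probability at most
\[
2\exp\{2Rx^2\|\bX_j^*\|^2-xn\lambda_nd_*/2\}=2\exp\{O(u_n^2)-\gamma d_*u_n\sqrt n\lambda_n/2\}
\]
of reaching the threshold. Now use $\sqrt n\lambda_n\gg u_n\ge1$. \done

These two lemmas suffice for Theorem \ref{main}(a). The next two give the rate. We use the volumetric fact that, for $0<\zeta\le1$, the unit sphere of $\mathbb R^k$ has a $\zeta$-net of at most $(1+2/\zeta)^k$ points (Vershynin, 2018, Section 4.2). For a $1/2$-net $\mathcal N$, every $\by$ satisfies $\|\by\|\le2\max_{\ba\in\mathcal N}\ba^T\by$.

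\begin{lemma}\label{vector}
Under Conditions \ref{c1} and \ref{c4} there is $c>0$ such that, if $t_n\gg\sqrt s$, then for all large $n$,
\[
P\{\|\bS^T\bpsi(\bzero)\|\ge\sqrt n\,t_n\}\le\exp\{-c\min(t_n^2,h_n^{-1})\}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{vector}:} Put $\bW=\bS^T\bpsi(\bzero)/\sqrt n$ and $k=\lfloor\gamma\min(t_n^2,h_n^{-1})\rfloor$, with a constant $0<\gamma\le1/(16M^2)$. Then $k\to\infty$. By \eqref{mgf}, $E\cosh(2\sqrt k\,\ba^T\bW)\le e^{8RC_2k}$ for each unit vector $\ba$.

Cut $\bW$ into $N=\lceil s/k\rceil$ subvectors $\bW_l$ of length at most $k$. Summing over a $1/2$-net gives $E\cosh(\sqrt k\|\bW_l\|)\le e^{Bk}$, where $B=\log5+8RC_2$. The function $y\mapsto\cosh\sqrt y$ is convex, and $k\|\bW\|^2/N$ is the average of the numbers $k\|\bW_l\|^2$. Hence $E\cosh(\sqrt{k/N}\|\bW\|)\le e^{Bk}$, and
\[
P\{\|\bW\|\ge(B+1)\sqrt{Nk}\}\le2e^{-k}.
\]
Since $Nk\le s+k$, the threshold is below $t_n$ when $\gamma$ is small and $n$ is large. \done

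The last lemma is the convex distance inequality of Talagrand (1995, Theorem 4.1.1).

\begin{lemma}\label{tal}
For a product probability $P$ on $\mathbb R^n$ and an event $A$, let
\[
d(x,A)=\sup\Bigl\{\inf_{y\in A}\sum_{i:\,x_i\ne y_i}q_i\ :\ q_i\ge0,\ \sum_iq_i^2\le1\Bigr\}.
\]
Then $P(A)\,P\{x:d(x,A)\ge t\}\le e^{-t^2/4}$ for all $t\ge0$.
\end{lemma}

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}
\section*{Appendix C: Proofs of Theorems}

\noindent{\bf Proof of Theorem \ref{main}:} Take
\[
r=\min\{b_n,\ \lambda_nd_*/(2\mu_n)\}.
\]
Since $u_nn^{\alpha_1}\ge n^{\alpha_0/2}$, Condition \ref{c3} and \eqref{signal} give $nr^2\gg s$. Integrating Condition \ref{c5} along segments shows that, for $\|\bv\|\le r$,
\[
\|\bQ^T\{\bpsi(\bv)-\bpsi(\bzero)\}\|_\infty\le n\mu_nr\le n\lambda_nd_*/2,\qquad G(\bv)\ge n\Lambda_n\|\bv\|^2/2,
\]
and that $G$ is strictly convex on this ball if $\Lambda_n>0$.

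Let $\kappa=\kappa_n>0$ satisfy $\kappa\sqrt n\,r\to\infty$, and suppose that
\begin{equation}\label{event}
\|\bQ^T\bpsi(\bzero)\|_\infty<n\lambda_nd_*/2,\qquad\|\bS^T\bpsi(\bzero)\|<\kappa nr/4,\qquad\Lambda_n\ge\kappa .
\end{equation}
Then hypothesis (i) of Lemma \ref{cyl} holds. So does (ii) for large $n$, because \eqref{along} and \eqref{facts} give $\ell(\bv,\bzero)\ge r\{\kappa nr/4-O(\sqrt n)\}>0$ when $\|\bv\|=r$. Hence \eqref{event} implies $E_n$. Lemma \ref{scalar} bounds the probability that the first inequality in \eqref{event} fails. It remains to treat the other two.

\smallskip
(a) Take $\kappa=\{s/(nr^2)\}^{1/4}$, so that $\kappa\to0$ and $\kappa\sqrt n\,r=\sqrt s/\kappa\to\infty$. Since $E\|\bS^T\bpsi(\bzero)\|^2=O(ns)$, the second inequality fails with probability $O(\kappa^2)$. Since $\Lambda_n^{-1}=O_P(1)$, the third fails with probability $o(1)$. This proves (a).

\smallskip
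(b) Let $\partial\psi\le\Gamma$. Choose a constant $\kappa>0$ such that the set of error vectors $A=\{\Lambda_n\ge2\kappa\}$ has probability at least $1/2$ for large $n$. Suppose that $\Lambda_n<\kappa$ at the error vector $x$. Then for some $\|\bv\|\le b_n$ and some unit vector $\ba$,
\[
\sum_iq_i\,\partial\psi(x_i-\bS_i^T\bv)<\kappa,\qquad\text{where } q_i=(\bS_i^T\ba)^2/n .
\]
At any $y\in A$ the same sum is at least $2\kappa$, so $\sum_{i:x_i\ne y_i}q_i\ge\kappa/\Gamma$. Also $\sum_iq_i^2\le C_2h_n$. Lemma \ref{tal} therefore gives
\[
P(\Lambda_n<\kappa)\le2\exp\{-\kappa^2/(4\Gamma^2C_2h_n)\}.
\]

By Lemma \ref{vector}, the second inequality in \eqref{event} fails with probability at most $\exp\{-c'\min(nr^2,h_n^{-1})\}$ for some $c'>0$. Because $\partial\psi$ is bounded, Cauchy--Schwarz and Condition \ref{c4} let us assume that $\mu_n=O(1)$ as well. Then $n\lambda_n^2/\mu_n^2\gg u_n^2$, so for large $n$ this probability is at most
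\[
\exp\{-c'\min(nb_n^2,h_n^{-1})\}+e^{-(c+1)u_n^2}.
\]
Add these bounds to that of Lemma \ref{scalar}, applied with $c+1$. Constant factors are absorbed, here and in the last assertion of (b), because $u_n\ge1$ and $\min(nb_n^2,h_n^{-1})\to\infty$. \done

\noindent{\bf Proof of Theorem \ref{kink}:} We verify Lemma \ref{cyl} with $r=u_n/\sqrt n$. As in the convexity lemma of Pollard (1991) and Hjort and Pollard (1993), convexity turns bounds at finitely many points into uniform bounds.

For $j>s$ and $\by\in\mathbb R^{s+1}$, put $\boldsymbol\theta=(\bS,\bX_j^*)\by$ and
\[
G_j(\by)=\sum_i\int_0^{\theta_i}\{\psi(\eps_i)-\psi(\eps_i-t)\}\,dt .
\]
This function is convex, and $G_j(\bv,0)=G(\bv)$. Let $\|\by\|\le4r$. Condition \ref{c4} and \eqref{lev} give $\|\boldsymbol\theta\|_\infty\le C$ and $\|\boldsymbol\theta\|^2\le Cn\|\by\|^2$, where $C$ denotes constants not depending on $j$, $n$, or the number $\zeta$ below. On bounded sets, $E\psi(\eps_1+t)/t$ lies between positive constants, by Condition \ref{c1}, monotonicity and the growth bound on $\psi$. So the $i$th summand lies in $[0,C|\theta_i|]$, and its mean lies between two positive constant multiples of $\theta_i^2$.

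Fix $\zeta\in(0,1)$. Hoeffding's inequality gives
\[
P\{|G_j(\by)-EG_j(\by)|>\zeta^2u_n^2\}\le2e^{-\zeta^4u_n^2/C}.
\]
Since $s=o(u_n^2)$, we can exclude these deviations at $e^{O(s)}$ prescribed points for every $j$, at a total cost of $(p-s)e^{-c'u_n^2}$ in probability, for some $c'>0$.

The centered ball of radius $t$ in $\mathbb R^{s+1}$ lies in the convex hull of $2t\mathcal N$, where $\mathcal N$ is a $1/2$-net of the unit sphere. Prescribing these points for $t=2r$ and $t=\zeta r$, we obtain
\begin{equation}\label{upper}
\sup_{\|\by\|\le2r}G_j(\by)\le Cu_n^2,\qquad\sup_{\|\by\|\le\zeta r}G_j(\by)\le C\zeta^2u_n^2 .
\end{equation}
Prescribe also the points $(\bv'/2,0)$, with $\bv'$ in a $\zeta r$-net of the sphere $\|\bv\|=r$. At these points $EG(\bv'/2)\ge c_1u_n^2$, with $c_1>0$ independent of $\zeta$. Choose $\zeta$ small. For $\|\bv\|=r$ and the nearest $\bv'$, convexity gives
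\[
G(\bv)\ge2G(\bv'/2)-G(\bv'-\bv)\ge(2c_1-C\zeta^2)u_n^2\ge c_1u_n^2 .
\]
By Lemma \ref{vector} and \eqref{lev}, $r\|\bS^T\bpsi(\bzero)\|\le c_1u_n^2/2$ except with probability $e^{-c''u_n^2}$, for some $c''>0$. The penalty term in \eqref{along} is $O(u_n)$, and $u_n\to\infty$. This proves (ii).

Finally, for $\|\bv\|\le r$, the tangent inequality gives
\[
G_j(\bv,\pm r)\ge G(\bv)\pm r\,\bX_j^{*T}\{\bpsi(\bzero)-\bpsi(\bv)\}.
\]
Since $G\ge0$, \eqref{upper} yields $\|\bQ^T\{\bpsi(\bzero)-\bpsi(\bv)\}\|_\infty\le C\sqrt n\,u_n=o(n\lambda_n)$. Lemma \ref{scalar} now gives (i). Adding the three exceptional probabilities completes the proof. \done

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. \emph{J. R. Statist. Soc. B} {\bf 73}, 325--349. arXiv:0912.5200.

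Fan, J., Fan, Y. and Barut, E. (2014). Adaptive robust variable selection. \emph{Ann. Statist.} {\bf 42}, 324--351.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} {\bf 96}, 1348--1360.

Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. \emph{IEEE Trans. Inform. Theory} {\bf 57}, 5467--5484.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.} {\bf 42}, 819--849.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. \emph{J. Amer. Statist. Assoc.} {\bf 103}, 1665--1673.

Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. (2014). Sparsistency of $\ell_1$-regularized $M$-estimators. arXiv:1410.7605.

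Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust $M$-estimators. \emph{Ann. Statist.} {\bf 45}, 866--896.

Pan, X., Sun, Q. and Zhou, W.-X. (2021). Iteratively reweighted $\ell_1$-penalized robust regression. \emph{Electron. J. Statist.} {\bf 15}, 3287--3348.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} {\bf 7}, 186--199.

Portnoy, S. (1984). Asymptotic behavior of $M$-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. \emph{Ann. Statist.} {\bf 12}, 1298--1309.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} {\bf 81}, 73--205.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} {\bf 55}, 2183--2202.

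\endgroup
\end{document}
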